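\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short convergence proof for two interior methods in DC programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof, under weaker assumptions, of Sousa J\'unior's convergence theorem for an interior subgradient method and a proximal linearized method in constrained $DC$ (difference of convex functions) programming. The original proof depends on the claim that every accumulation point is critical. We disprove that claim and prove a corrected version.
\end{abstract}

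\section{Introduction}\label{intro}

Interior methods handle a convex constraint by means of a distance-like term that keeps the iterates strictly feasible. Auslender and Teboulle \cite{AT} analyzed them for convex objectives and general proximal distances. For $DC$ objectives, Cruz Neto et al.\ \cite{CN} studied a proximal linearized method with Bregman and second-order homogeneous distances. Sousa J\'unior \cite{S} considered that method, and a subgradient method, with general proximal distances. His analysis culminates in \cite[Theorem 3.2]{S}: if $f=g-h$ and the strong convexity modulus of $g$ is large enough compared with the Lipschitz constant of $\nabla h$, the whole sequence converges to a Clarke-critical point.

Our main purpose is to prove this theorem more simply. The proof in \cite{S}, the only one we know, combines two summability estimates, an averaging lemma, a theorem on accumulation points, two quasi-Fej\'er inequalities, a lemma on perturbed monotone sequences and two continuity axioms on the distance. We replace these by one estimate for function values, which shows that the iterates form a minimizing sequence of a strongly convex function (Theorem~\ref{main}). Several hypotheses then become unnecessary. Obtaining convergence of values by telescoping is classical in the convex case \cite{CT,AT,BBT}, and Bregman arguments were used in \cite{FFS} to simplify the analysis of the $DC$ algorithm. The additional observation here is that the linearization error is at most a fixed multiple of the decrease of $f$, whatever the distance and the stepsize.

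The intermediate result \cite[Theorem 3.1]{S} claims that all accumulation points are critical, without convexity of $f$. It cannot be proved as stated, because it is false for both methods. We prove it for interior points, for convergent sequences and for locally bounded induced distances, and we give a counterexample to the general statement. Difficulties of Bregman methods at the boundary are well documented \cite{CLS,DT}. In particular, \cite{DT} shows that convergent trajectories of the mirror flow have stationary limits, and \cite{CFS} proves convergence of iterates for subanalytic objectives and suitable kernels. We also recall, but could not verify, a recent example of Ding and Toh with non-stationary accumulation points for entropic mirror descent, so we claim no priority for the phenomenon itself.

Section~\ref{prelim} fixes the notation. Section~\ref{analysis} contains the algorithms and the convergence proofs. The counterexample, on which none of those proofs depends, is in Section~\ref{counter}. Section~\ref{concl} concludes.

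\section{Preliminary}\label{prelim}

Throughout, $C\subset\mathbb{R}^n$ is nonempty, open and convex, and $f=g-h$ with $g,h:\mathbb{R}^n\to\mathbb{R}$ convex. A convex function $\varphi:\mathbb{R}^n\to\mathbb{R}$ is locally Lipschitz. Its subdifferential $\partial\varphi$ is locally bounded, has closed graph, and has nonempty compact convex values \cite[\S\S 23--24]{R}. We call $\varphi$ strongly convex with modulus $\gamma$ if $\varphi-\frac{\gamma}{2}\|\cdot\|^2$ is convex. In that case,
\begin{equation}\label{lower}
\varphi(y)\geq\varphi(x)+\langle v,y-x\rangle+\frac{\gamma}{2}\|y-x\|^2,\quad v\in\partial\varphi(x).
\end{equation}
We say that $\partial\varphi$ is $\kappa$--Lipschitz on $C$ if $\partial\varphi(x)\subset\partial\varphi(y)+\kappa\|x-y\|\mathbb{B}$ for all $x,y\in C$, where $\mathbb{B}$ is the closed unit ball. (The factor $\kappa$ is missing from \cite[(4)]{S}, but is present where that condition is used.) For differentiable $\varphi$, this is Lipschitz continuity of $\nabla\varphi$. It implies the usual descent inequality
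\begin{equation}\label{upper}
\varphi(y)\leq\varphi(x)+\langle v,y-x\rangle+\frac{\kappa}{2}\|y-x\|^2,\quad x,y\in C,\ v\in\partial\varphi(x).
\end{equation}
Indeed, $\varphi(y)-\varphi(x)=\int_0^1\langle v_t,y-x\rangle\,dt$ for any choice of $v_t\in\partial\varphi(x+t(y-x))$, and we may choose $\|v_t-v\|\leq\kappa t\|y-x\|$.

\begin{definition}
A point $x^*\in\bar C$ is critical for $f$ in $\bar C$ if some $q\in\partial g(x^*)-\partial h(x^*)$ satisfies $\langle q,y-x^*\rangle\geq0$ for all $y\in\bar C$. It is Clarke-critical if $f^\circ(x^*;y-x^*)\geq0$ for all $y\in\bar C$, where
$$f^\circ(x^*;v):=\limsup_{x\to x^*,\ t\downarrow0}\frac{f(x+tv)-f(x)}{t}.$$
\end{definition}

\begin{remark}\label{mincrit}
A minimizer $x^*$ of $f$ on $\bar C$ is Clarke-critical, as one sees by taking $x=x^*$ in the quotient. It is also critical, since it minimizes the convex function $g-\langle w,\cdot\rangle$ on $\bar C$ for any $w\in\partial h(x^*)$.
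\end{remark}

\begin{definition}[see \cite{AT}]
Let $d,H:\mathbb{R}^n\times\mathbb{R}^n\to[0,+\infty]$. We call $d$ a proximal distance for $C$ if, for every $x\in C$:
\begin{description}
\item[(d1)] $d(\cdot,x)$ is proper, lower semicontinuous and convex, and is $C^1$ on $C$;
\item[(d2)] its domain lies in $\bar C$, and the domain of its subdifferential is $C$;
\item[(d3)] its sublevel sets are bounded;
\item[(d4)] $d(x,x)=0$.
\end{description}
We write $(d,H)\in\Phi(C)$ if, moreover, $H$ is finite on $C\times C$ and, for all $x,y,z\in C$:
\begin{description}
\item[(H1)] $H(x,x)=0$;
\item[(H2)] $\langle z-y,\nabla_1d(y,x)\rangle\leq H(z,x)-H(z,y)$.
\end{description}
\end{definition}

The convergence theorem of \cite{S} is stated for the smaller class $\Phi_+(\bar C)$. There, for every $z\in\bar C$, the function $H(z,\cdot)$ must be finite and level bounded on $C$ and must satisfy \textbf{(H2)} and, for $\{y^k\}\subset C$:
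\begin{description}
\item[(Ha)] if $\{y^k\}$ is bounded and $H(z,y^k)\to0$, then $y^k\to z$;
\item[(Hb)] if $y^k\to z$, then $H(z,y^k)\to0$.
\end{description}
Our convergence proofs use none of these extra properties, while our counterexample has all of them.

\section{On the algorithms and their convergence}\label{analysis}

Fix $(d,H)\in\Phi(C)$, a point $x^0\in C$ and stepsizes $\lambda_k>0$. We consider any sequence $\{x^k\}\subset C$ produced by one of the two methods of \cite{S}.

\medskip
\noindent\textbf{Algorithm 1:} Choose $v^k\in\partial g(x^k)$, $w^k\in\partial h(x^k)$ and
$$x^{k+1}\in\operatorname{argmin}\left\{\lambda_k\langle v^k-w^k,z\rangle+d(z,x^k)~|~z\in C\right\}.$$

\noindent\textbf{Algorithm 2:} Choose $w^k\in\partial h(x^k)$ and
$$x^{k+1}\in\operatorname{argmin}\left\{g(z)-\langle w^k,z-x^k\rangle+(1/\lambda_k)d(z,x^k)~|~z\in C\right\}.$$

\begin{remark}
Since $C$ is open, the optimality condition of either subproblem is
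\begin{equation}\label{opt}
\lambda_kp^k+\nabla_1d(x^{k+1},x^k)=0,\qquad p^k:=v^k-w^k,
\end{equation}
where, for Algorithm 2, $v^k$ denotes a suitable element of $\partial g(x^{k+1})$. Thus \textbf{(H2)} becomes
\begin{equation}\label{tele}
\lambda_k\langle p^k,x^{k+1}-y\rangle\leq H(y,x^k)-H(y,x^{k+1}),\quad y\in C.
\end{equation}
For $y=x^k$, this and \textbf{(H1)} give
\begin{equation}\label{sign}
\langle p^k,x^{k+1}-x^k\rangle\leq0.
\end{equation}
\end{remark}

We write $\Delta_k:=f(x^k)-f(x^{k+1})$ and $s_k:=\|x^{k+1}-x^k\|$. The following is the descent estimate of \cite[Proposition 3.1]{S}, with a missing factor $1/2$ restored.

\begin{proposition}\label{descent}
Let $h$ be strongly convex with modulus $\rho\geq0$. For Algorithm 1, let $\partial g$ be $\kappa$--Lipschitz on $C$; for Algorithm 2, put $\kappa=0$. Then
$$\Delta_k\geq\langle p^k,x^k-x^{k+1}\rangle+\frac{\rho-\kappa}{2}s_k^2.$$
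\end{proposition}
\begin{proof}
We have $g(x^k)-g(x^{k+1})\geq\langle v^k,x^k-x^{k+1}\rangle-\frac{\kappa}{2}s_k^2$, by \eqref{upper} for Algorithm 1 and by convexity for Algorithm 2. Add $h(x^{k+1})-h(x^k)\geq\langle w^k,x^{k+1}-x^k\rangle+\frac{\rho}{2}s_k^2$.
\end{proof}

Next comes the corrected form of \cite[Theorem 3.1]{S}. It is not needed for the main theorem.

\begin{theorem}\label{accum}
In the setting of Proposition~\ref{descent}, suppose that $\rho>\kappa$, that $f$ is bounded below and that $\lambda_k\geq\lambda_->0$. An accumulation point $\bar x$ of $\{x^k\}$ is critical for $f$ in $\bar C$ in each of the following cases:
\begin{description}
\item[\rm(i)] the whole sequence converges to $\bar x$;
\item[\rm(ii)] for each $y\in C$, the restriction of $H(y,\cdot)$ to $C$ is bounded near $\bar x$;
\item[\rm(iii)] $\bar x\in C$.
\end{description}
\end{theorem}
\begin{proof}
Case (iii) reduces to (ii), because $H(y,z)\leq H(y,\bar x)+\langle z-y,\nabla_1d(z,\bar x)\rangle$ by \textbf{(H2)}, and the right side is continuous in $z\in C$.

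Proposition~\ref{descent} and \eqref{sign} give $s_k\to0$. Consider blocks of indices $I_j=\{k_j,\dots,k_j+j-1\}$. In case (i), take $k_j=0$. In case (ii), use $s_k\to0$ to choose $k_j\to\infty$ with $\max_{k\in I_j}\|x^k-\bar x\|\to0$. In both cases, $H(y,x^{k_j})$ is bounded in $j$ for each $y\in C$.

Let $q^k$ be the projection of $p^k$ onto the compact convex set $K=\partial g(\bar x)-\partial h(\bar x)$. Let $\bar q^j\in K$ be the mean of $q^k$ over $I_j$ with weights $\lambda_k$, and let $q\in K$ be an accumulation point of $\{\bar q^j\}$. Fix $y\in C$. Since the subdifferentials are locally bounded and have closed graphs, the difference $\langle q^k,\bar x-y\rangle-\langle p^k,x^{k+1}-y\rangle$ tends to zero along every subsequence on which $x^k\to\bar x$. Hence its weighted mean over $I_j$ tends to zero; in case (i) this uses $\sum_k\lambda_k=\infty$. Summing \eqref{tele} over $I_j$ now gives
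$$\langle\bar q^j,\bar x-y\rangle\leq\frac{H(y,x^{k_j})}{j\lambda_-}+o(1).$$
So $\langle q,y-\bar x\rangle\geq0$ for all $y\in C$, and therefore for all $y\in\bar C$.
\end{proof}

We now prove the main theorem. The proof uses neither Proposition~\ref{descent} nor Theorem~\ref{accum}.

\begin{theorem}\label{main}
Let $g$ be strongly convex with modulus $\gamma$, and let $h$ have an $L$--Lipschitz gradient on $C$, where $\gamma>L$. Let $\sum_k\lambda_k=\infty$. For Algorithm 1 only, assume also that, for some $c>0$,
\begin{equation}\label{armijo}
\langle p^k,x^k-x^{k+1}\rangle\leq c\,\Delta_k,\quad k\in\mathbb{N}.
\end{equation}
Then the sequence generated by either algorithm converges to the unique minimizer $x^*$ of $f$ on $\bar C$. In particular, its limit is critical and Clarke-critical.
\end{theorem}
\begin{proof}
Put $\mu=\gamma-L$. Subtracting \eqref{upper} for $h$ from \eqref{lower} for $g$ gives
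\begin{equation}\label{fconv}
f(y)\geq f(x)+\langle v-\nabla h(x),y-x\rangle+\frac{\mu}{2}\|y-x\|^2,\quad x,y\in C,\ v\in\partial g(x).
\end{equation}
So $f$ is strongly convex on $C$ and, by continuity, on $\bar C$. It therefore has a unique minimizer $x^*$ on $\bar C$, and $\frac{\mu}{2}\|x^k-x^*\|^2\leq f(x^k)-f(x^*)$. By Remark~\ref{mincrit}, it remains only to show that $f(x^k)\to f(x^*)$.

We claim that, with $c=\gamma/\mu$ in the case of Algorithm 2,
\begin{equation}\label{key}
f(x^k)-f(y)\leq\langle p^k,x^{k+1}-y\rangle+c\,\Delta_k,\quad y\in C.
\end{equation}
For Algorithm 1, combine \eqref{fconv} at $x=x^k$ with \eqref{armijo}. For Algorithm 2, convexity of $h$ and \eqref{upper}, both at $x^k$, give $h(y)-h(x^{k+1})\leq\langle w^k,y-x^{k+1}\rangle+\frac L2\|x^k-y\|^2$. Together with \eqref{lower} for $g$ at $x^{k+1}$, this yields
\begin{equation}\label{three}
f(x^{k+1})-f(y)\leq\langle p^k,x^{k+1}-y\rangle+\frac L2\|x^k-y\|^2-\frac{\gamma}{2}\|x^{k+1}-y\|^2.
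\end{equation}
Taking $y=x^k$ and using \eqref{sign}, we get $\frac{\gamma}{2}s_k^2\leq\Delta_k$. Hence, for any $y$, the last two terms of \eqref{three} add up to at most
$$\max_{r\geq0}\left\{\frac L2(r+s_k)^2-\frac{\gamma}{2}r^2\right\}=\frac{\gamma L}{2\mu}s_k^2\leq\frac{L}{\mu}\Delta_k.$$
Adding $\Delta_k$ to both sides of \eqref{three} proves \eqref{key}.

By \eqref{key} at $y=x^k$ and \eqref{sign}, $\Delta_k\geq0$. So $f(x^k)$ decreases to some $\ell\geq f(x^*)$, and $\Delta_k\to0$. Suppose that $\ell>f(x^*)$. By continuity, some $y\in C$ has $f(y)<\ell$. Then \eqref{key} gives $\langle p^k,x^{k+1}-y\rangle\geq(\ell-f(y))/2$ for all large $k$, whence $\sum_k\lambda_k\langle p^k,x^{k+1}-y\rangle=+\infty$. But by \eqref{tele}, the partial sums of this series are at most $H(y,x^0)$. Thus $\ell=f(x^*)$.
\end{proof}

\begin{remark}
Theorem~\ref{main} contains \cite[Theorem 3.2]{S}. That result assumes $\gamma>L+1/2$ and $0<\lambda_-\leq\lambda_k\leq\lambda^+$. It also assumes that $h$ is strongly convex with modulus $\rho$ and that $\partial g$ is $\kappa$--Lipschitz on $C$, with $\rho>\kappa$ for Algorithm 1; by Proposition~\ref{descent}, this gives \eqref{armijo} with $c=1$. Its remaining hypotheses are not needed. They are that $(d,H)\in\Phi_+(\bar C)$, that $f$ is bounded below and that a critical point exists.
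\end{remark}

\begin{remark}
We use the Armijo-type condition \eqref{armijo} because the hypotheses of \cite[Theorem 3.2]{S} for Algorithm 1 can never hold together: \eqref{lower} and \eqref{upper} force $\rho\leq L<\gamma\leq\kappa$. Condition \eqref{armijo}, in contrast, holds for small steps. Suppose that $\partial g$ is $\kappa$--Lipschitz on $C$, that each $d(\cdot,x)$ is strongly convex with modulus $\nu$, and that $\lambda_k\leq\nu/\kappa$. Then \eqref{opt} and $\nabla_1d(x^k,x^k)=0$ give $\langle p^k,x^k-x^{k+1}\rangle\geq\kappa s_k^2$, and Proposition~\ref{descent} gives \eqref{armijo} with $c=2$. Some such condition is necessary: for $C=\mathbb{R}$, $d(x,y)=H(x,y)=\frac12(x-y)^2$, $g(x)=\frac32x^2$, $h(x)=\frac12x^2$ and $\lambda_k=1$, Algorithm 1 gives $x^{k+1}=-x^k$.
\end{remark}

\section{On accumulation points at the boundary}\label{counter}

The proof of \cite[Theorem 3.1]{S} obtains $\limsup_k\langle p^k,y-x^k\rangle\geq0$ and then applies this along a prescribed subsequence. We show that the gap cannot be closed.

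The iterates will follow a slow spiral, as in the nonconvergence examples of \cite{AMA,BN}. One further coordinate is pushed toward the boundary on average, although not at every point of the spiral. The barrier below is modelled on the logarithmic-quadratic distance of \cite{ATB}. Prescribing subgradients through a supremum of affine functions is a standard device \cite[\S 24]{R}.

\begin{proposition}
There are $C\subset\mathbb{R}^4$, $(d,H)\in\Phi_+(\bar C)$, a convex $C^1$ function $g$ with $\nabla g=0$ on $\bar C$, and a strongly convex function $h$, such that $f=g-h$ is bounded below on $\mathbb{R}^4$ and the following holds. With $\lambda_k=1$, both algorithms can generate the same bounded sequence, and this sequence has an accumulation point that is not critical.
\end{proposition}

Here $\partial g$ is $\kappa$--Lipschitz on $C$ for every $\kappa>0$, so all the hypotheses of \cite[Theorem 3.1]{S} hold.

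\begin{proof}
\emph{The distance.} Write $x=(u,t)\in\mathbb{R}^3\times\mathbb{R}$ and let $C=\{\|u\|<1\}\times(0,1)$. Put $\sigma(u)=(1-\|u\|^2)/2$ and $\phi(t)=t\log t+(1-t)\log(1-t)$, with $0\log0=0$. For $x\in\bar C$ and $x'=(u',t')\in C$, set
$$H(x,x')=\tfrac12\|u-u'\|^2+\phi(t)-\phi(t')-\phi'(t')(t-t'),$$
$$d(x,x')=H(x,x')+b(u,u'),\qquad b(u,u')=\int_{\sigma(u)}^{\infty}\frac{(\sigma(u')-s)_+^2}{2s}\,ds.$$
Elsewhere let $d=H=+\infty$. The function $b(\cdot,u')$ is convex, being a nonincreasing convex function of the concave function $\sigma$. It vanishes at $u'$, tends to $+\infty$ at the unit sphere, and has the continuous gradient
$$\nabla_1b(u,u')=\frac{(\sigma(u')-\sigma(u))_+^2}{2\sigma(u)}\,u.$$
Since also $|\phi'|\to\infty$ at $0$ and $1$, conditions \textbf{(d1)}--\textbf{(d4)} hold. For $z=(\zeta,\theta)\in\bar C$ and $x,x'\in C$, we have $\langle\zeta-u,u\rangle\leq\sigma(u)$, so
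$$\langle\zeta-u,\nabla_1b(u,u')\rangle\leq\tfrac12(\sigma(u')-\sigma(u))^2\leq\tfrac12\|u-u'\|^2\leq H(x,x').$$
Adding the three-point identity $\langle z-x,\nabla_1H(x,x')\rangle=H(z,x')-H(z,x)-H(x,x')$ gives \textbf{(H2)}, and \textbf{(H1)} is clear. As $\phi''\geq1$, we have $H(x,x')\geq\frac12\|x-x'\|^2$, which gives level boundedness and \textbf{(Ha)}. Finally, the $\phi$--part of $H$ is continuous in $t'\in(0,1)$, and it equals $-\log(1-t')$ for $t=0$ and $-\log t'$ for $t=1$. This gives \textbf{(Hb)}.

\medskip
\emph{The sequence.} Let $\sigma_1=1/4$, and let $\sigma_{k+1}\in(0,\sigma_k)$ solve $(\sigma_k-\sigma_{k+1})^2=102\,\sigma_{k+1}$. A solution exists by the intermediate value theorem, and $\sigma_k\leq4^{-k}$. Define $u^k=\sqrt{1-2\sigma_k}\;\omega(k)$, where
$$\omega(s)=\left(\sqrt{1-s^{-2/3}}\cos\log s,\ \sqrt{1-s^{-2/3}}\sin\log s,\ s^{-1/3}\right),\quad s\geq1.$$
Since $\|\omega(s)\|=1$, we have $\sigma(u^k)=\sigma_k$, and so
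\begin{equation}\label{force}
\nabla_1b(u^{k+1},u^k)=51\,u^{k+1}.
\end{equation}
Let $\tau(s)=(-\sin\log s,\cos\log s,0)$. From $s\,\omega'(s)=\tau(s)+o(1)$ and $u^k=\omega(k)+O(4^{-k})$ we obtain
\begin{equation}\label{chord}
u^j-u^k=\frac{j-k}{k}\big(\tau(k)+o(1)\big)\quad\text{as }k\to\infty,\ j/k\to1,\ j\neq k.
\end{equation}
Let $e=(1,0,0)$. Since $\phi'(t)=\log\frac{t}{1-t}$ maps $(0,1)$ bijectively onto $\mathbb{R}$, we can define $t_k\in(0,1)$ by
\begin{equation}\label{trec}
t_1=\tfrac12,\qquad\phi'(t_{k+1})-\phi'(t_k)=t_k-7\langle e,u^k\rangle-6.
\end{equation}
We have
$$\sum_{i<k}\langle e,u^i\rangle=\int_1^k\cos\log s\,ds+o(k)=\frac k2(\cos\log k+\sin\log k)+o(k)\geq-\frac{k}{\sqrt2}+o(k).$$
Hence $\log t_k\leq\phi'(t_k)\leq(7/\sqrt2-5)k+o(k)$. As $7/\sqrt2<5$, the numbers $t_k$ tend to zero exponentially. With \eqref{chord}, this gives
\begin{equation}\label{ak}
a^k:=52(u^{k+1}-u^k)+7t_ke=\frac{52}{k}\big(\tau(k)+o(1)\big).
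\end{equation}

\medskip
\emph{The functions.} We claim that, for some $k_0$,
\begin{equation}\label{interp}
\frac{52}{j}-\frac{52}{k}+\langle a^k,u^j-u^k\rangle\leq\frac12\|u^j-u^k\|^2,\quad j,k\geq k_0.
\end{equation}
Otherwise there is a sequence of violating pairs $j\neq k$ with $m=\min\{j,k\}\to\infty$. Along a subsequence, either $j/k\to1$, or $\max\{j,k\}\geq(1+\varepsilon)m$ for a fixed $\varepsilon>0$. In the first case, \eqref{chord} and \eqref{ak} show that the left side is $o(|j-k|/k^2)$, while the right side is asymptotic to $(j-k)^2/(2k^2)\geq|j-k|/(2k^2)$. In the second case, the left side is $O(1/m)$, while the third coordinates make the right side at least a positive multiple of $m^{-2/3}$. Either way we reach a contradiction.

Put $\psi_k=\frac12\|u^k\|^2-52/k$ and
$$\psi(u)=\sup_{k\geq k_0}\left\{\psi_k+\langle u^k+a^k,u-u^k\rangle\right\}.$$
The coefficients are bounded, so $\psi$ is finite, convex and Lipschitz on $\mathbb{R}^3$. Inequality \eqref{interp} says exactly that the $k$-th affine function is at most $\psi_j$ at $u^j$. So the $j$-th one attains the supremum there, and $u^j+a^j\in\partial\psi(u^j)$ for $j\geq k_0$. Define
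$$g(x)=26\operatorname{dist}(x,\bar C)^2,\qquad h(u,t)=\psi(u)+25\|u\|^2+\tfrac12t^2-t\big(7\langle e,u\rangle+6\big).$$
The function $g$ is convex and $C^1$, with $\nabla g=0$ on $\bar C$. The Hessian of $h-\psi$ has the eigenvalue $50$ twice, together with the eigenvalues of $\left(\begin{smallmatrix}50&-7\\-7&1\end{smallmatrix}\right)$. This matrix has determinant $1$ and trace $51$, so all the eigenvalues lie in $(0,51)$. Thus $h$ is strongly convex and $h(x)\leq\frac{51}{2}\|x\|^2+O(1+\|x\|)$. Since $C$ is bounded, $f$ is bounded below.

\medskip
\emph{The accumulation point.} Let $x^k=(u^k,t_k)$ for $k\geq k_0$. The vector
$$w^k=\big(51u^k+a^k-7t_ke,\ t_k-7\langle e,u^k\rangle-6\big)$$
belongs to $\partial h(x^k)$. By \eqref{ak}, \eqref{trec} and \eqref{force},
$$w^k=\big(52u^{k+1}-u^k,\ \phi'(t_{k+1})-\phi'(t_k)\big)=\nabla_1d(x^{k+1},x^k).$$
This is \eqref{opt} with $\lambda_k=1$ and $v^k=0$. The subproblems are convex, so $\{x^k\}_{k\geq k_0}$ is generated by both algorithms.

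Along $k=\lfloor\exp((2i+1)\pi)\rfloor$, $i\to\infty$, we have $x^k\to\bar x=(-e,0)$. At this point $\partial g(\bar x)=\{0\}$, and every element of $\partial h(\bar x)$ has last coordinate $7-6=1$. For $y=(-e,1)\in\bar C$, we therefore get $\langle q,y-\bar x\rangle=-1$ for every $q\in\partial g(\bar x)-\partial h(\bar x)$. So $\bar x$ is not critical.
\end{proof}

\section{Conclusions}\label{concl}

The convergence theorem of \cite{S} follows from the estimate \eqref{key}, a telescoping sum and the strong convexity of $f$. For Algorithm 2, it is enough that $\gamma>L$, $\sum_k\lambda_k=\infty$ and $(d,H)\in\Phi(C)$. Algorithm 1 needs, in addition, only a sufficient decrease condition. When $f$ is not convex, an accumulation point on the boundary may fail to be critical, even under \textbf{(Ha)} and \textbf{(Hb)}. Under the hypotheses of Theorem~\ref{accum}, this can happen only if the sequence does not converge and the induced distance is unbounded near that point.

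\end{document}
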